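\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{Capacity of the nonlinear fiber channel with normal dispersion at large signal-to-noise ratio, uniformly in the noise bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the channel given by the nonlinear Schr\"odinger equation with distributed Gaussian noise whose spectrum is a Lorentzian of width $W'$. The input has bounded peak power and bandwidth $W$, the receiver is a noisy filter of the same bandwidth, and the frames are periodic with duration tending to infinity. For every normal dispersion $\beta>0$, however small, we prove that the capacity per unit time is $(W/2\pi)\ln\mathrm{SNR}+O(1)$ as the noise density tends to zero at fixed input power. The remainder is uniform in $W'$ above a fixed threshold, so the total noise power in the fiber may exceed the signal power by any factor. At zero dispersion this fails: as $W'\to\infty$, the capacity is at most a constant independent of the SNR. The proof uses no expansion in the dispersion or the nonlinearity. It combines a relative entropy estimate with local conservation laws that are insensitive to the carrier phase.
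\end{abstract}

\section{Introduction}

A linear channel with angular bandwidth $W$ and white Gaussian noise carries
\begin{equation}\label{shannon}
\frac{W}{2\pi}\ln(1+R_{sn})
\end{equation}
nats per unit time, where $R_{sn}$ is the signal-to-noise ratio within the band \cite{Sh}. Noise outside the band plays no part. In an optical fiber the field obeys the nonlinear Schr\"odinger equation (NLSE)
\begin{equation}\label{nlse}
\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta(z,t),
\end{equation}
and the Kerr term couples the signal to the noise at all frequencies. The noise is therefore given a finite bandwidth $W'$, much larger than the bandwidths of the transmitter and the receiver. The total noise power is proportional to $W'$. It is not clear a priori that anything like \eqref{shannon} survives when $W'$ is large.

The path-integral approach \cite{TRT,RCST} computes the mutual information in the leading order in $1/R_{sn}$ at fixed $W'$. Reznichenko and Guba \cite{RG} included a receiver of finite bandwidth and obtained the first correction in $\beta$. They asked whether higher orders contain terms that grow with $W'$, and reported that the second order does not. Terms that grow with $W'$ do occur in the next order in the noise power at $\beta=0$ \cite{RCST2}. Kramer \cite{Kr} showed, in a related dispersion-free model, that wideband noise can destroy the capacity of a band-limited receiver.

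Rigorous results for $\beta\ne0$ mostly concern discretized equations. These include the upper bound $\ln(1+R_{sn})$ per degree of freedom \cite{YKK}, and a lower bound of order $\frac12\ln R_{sn}$ for a fixed number of samples at high power \cite{SY}. For the equation \eqref{nlse} itself, white noise is a critical case of the existence theory \cite{FOW}. A recent preprint constructs solutions with white-noise initial data on a fixed circle \cite{WN}. A capacity bound needs a different kind of statement: an estimate of the effect of the noise that is of the same order as in the linear channel, uniformly in $W'$ and in the duration of the signal.

In this paper we prove such an estimate for normal dispersion, which is the sign $\beta>0$ of the numerical example in \cite{RG}. It gives the capacity up to a bounded term (Theorem \ref{main}). All $W/2\pi$ complex degrees of freedom per unit time survive, however wide the noise is. At $\beta=0$ none survives as $W'\to\infty$. Thus the channel with $\beta=0$, around which \cite{RG} expands, does not describe the wideband-noise limit at any $\beta>0$. To our knowledge, no lower bound on the capacity that is uniform in $W'$ was known.

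Several ideas are borrowed. The scheme of the proof is Yau's relative entropy method \cite{Yau}. The relation between Lorentzian noise and Gibbs measures was used by Oh, Quastel and Valk\'o \cite{OQV}. Local conservation laws built from the Lax operator are a main tool of \cite{KMV,HKV}. The comparison of a rough solution with a smooth one, modulo symmetries, is modeled on the work of Jerrard and Smets \cite{JS}.

Section 2 defines the channel and states the result. Section 3 shows that the filtered output is close to the noiseless signal with a slowly drifting phase. Section 4 derives the bounds on the mutual information, and Section 5 treats zero dispersion. Appendices A, B and C contain the proofs of three lemmas.

\section{Model of the channel}
\subsection{Propagation of the signal}

The field is $T$-periodic in $t$ and solves \eqref{nlse} for $0\le z\le L$, with $\gamma>0$ and $\psi(0,t)=X(t)$. Put $N=W'/2$. The noise is
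\[
\eta(z,t)=\sum_{\omega\in2\pi\mathbb Z/T}\Big(\frac{Q/T}{1+\omega^2/N^2}\Big)^{1/2}e^{i\omega t}\,\partial_zw_\omega(z),
\]
where the $w_\omega$ are independent complex Brownian motions with $\E|w_\omega(z)|^2=z$. Its correlation function is $Q\Gamma(t-t')\delta(z-z')$, where
\[
\Gamma(t)=\frac N2\sum_{k\in\mathbb Z}e^{-N|t+kT|},\qquad \int_0^T\Gamma\,dt=1,\qquad \frac N2\le\Gamma(0)\le N\quad(NT\ge2).
\]
This Lorentzian spectrum replaces the rectangular one of \cite{RG}.

We use the following standard facts for $\beta>0$ and fixed $N,T$ \cite{Bo,CM}. The equation has a unique global solution in $C([0,L];L^2)\cap L^4_{z,t}$. By the same fixed-point argument, this solution is the limit in probability in $C([0,L];L^2)$ of its Galerkin approximations, and also of the smooth solutions obtained by mollifying the noise in $t$. By It\^o's formula, all moments of the $L^2$ norm are bounded along these approximations.

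\subsection{Receiver model}

Let $\Pi$ be the projection on the frequencies $|\omega|\le W/2$. Its rank $M$ satisfies $M/T\to W/2\pi$. The receiver observes
\[
Y=\Pi\psi(L,\cdot)+Z.
\]
The detector noise $Z$ is independent of $X$ and $\eta$. In an orthonormal basis it has $M$ independent circular Gaussian coordinates of variance $\kappa QL$.

\subsection{Input signal}

The input satisfies $\Pi X=X$ and $|X(t)|^2\le P$ for all $t$. We put $R_{sn}=2\pi P/(QLW)$ and define the upper and lower capacities per unit time by
\[
\mathcal C_+=\limsup_{T\to\infty}\frac1T\sup I(X;Y),\qquad
\mathcal C_-=\liminf_{T\to\infty}\frac1T\sup I(X;Y).
\]
The suprema run over the distributions of such inputs. Note that $T\to\infty$ is taken before any other limit.

\begin{theorem}\label{main}
Fix $\gamma,L,W,P,\kappa>0$.

(a) Let $\beta>0$. There are positive constants $C,Q_0,W_0$, depending only on $\beta,\gamma,L,W,P,\kappa$, such that for all $0<Q\le Q_0$ and all $W'\ge W_0$,
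\[
\frac W{2\pi}\ln R_{sn}-C\le\mathcal C_-\le\mathcal C_+\le\frac W{2\pi}\ln R_{sn}+C .
\]

(b) Let $\beta=0$. For every $Q>0$,
\[
\limsup_{W'\to\infty}\mathcal C_+\le\frac W{2\pi}\ln\Big(1+\frac1\kappa\Big).
\]
\end{theorem}

The lower bound in (a) remains true without detector noise, with a wider receiver band, or with an average power constraint, since these changes cannot decrease the capacity.

\section{Conditional distribution of the output signal}

Let $\beta>0$. The function $q(z,t)=\sqrt{\gamma/2}\,\bar\psi(z,\sqrt\beta\,t)$ satisfies
\begin{equation}\label{q}
\partial_zq=iq''-2i|q|^2q+\eta,
\end{equation}
where a prime denotes $\partial_t$. This rescaling multiplies $T,N,Q,W,P$ by fixed constants, and we keep the same letters in Sections 3 and 4 and in the appendices. We assume $Q\le1$ and $N,T\ge2$. We write $\av f=T^{-1}\int_0^Tf\,dt$. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $Q$, $N$ or $T$. In this section the input $X$ is fixed.

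\subsection{Entropy balance}

Put
\[
\sigma^2=Qz,\qquad \xi=q+\frac{q'}N,\qquad e(q)=|q|^2+N^{-2}\big(|q'|^2+|q|^4\big).
\]
Let $P_z$ be the law of $q(z,\cdot)$, and let $\mu_z$ be the law of the accumulated noise $\int_0^z\eta$. Under $\mu_z$, the distribution $\xi$ is white noise of intensity $\sigma^2$. The noiseless equation conserves $\av{|q|^2}$ and $\av{e(q)}$. With noise,
\begin{equation}\label{mass}
\E\av{|q|^2}=\av{|X|^2}+\sigma^2\Gamma(0),
\end{equation}
which diverges with $N$. The relative entropy $D(P_z\|\mu_z)$ does not.

\begin{lemma}\label{ent}
For $0<z\le L$,
\[
\frac{\sigma^2}{T}D(P_z\|\mu_z)+N^{-2}\E\av{|q|^4}\le\av{e(X)}+\frac{4\sigma^2}{N}\av{|X|^2}+2\sigma^4 .
\]
\end{lemma}

\begin{proof}
Keep finitely many Fourier modes, including those of $X$, and divide $[0,z]$ into $n$ equal steps. On each step, first add the noise and then apply the noiseless Galerkin flow. We follow the left side of the inequality, with $\sigma^2$ equal to the intensity accumulated so far.

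Up to a constant, $\sigma^2D$ equals $\E\int(|q|^2+N^{-2}|q'|^2)\,dt$ minus $\sigma^2$ times the differential entropy. The Galerkin flow preserves volume and $\av{e(q)}$, so it does not change the left side.

After the first noise step, $\sigma^2D=\int(|X|^2+N^{-2}|X'|^2)\,dt$. Later noise steps do not increase $\sigma^2D$. After rescaling, this is the decay $D_s\le e^{-2s}D_0$ of relative entropy along the Ornstein--Uhlenbeck semigroup \cite{Gr}.

A noise step of pointwise variance $\tau$ raises $\E\av{|q|^2}$ by $\tau$, and raises $\E\av{|q|^4}$ by $4\tau\E\av{|q|^2}+2\tau^2$. The latter increments add up to $4n\tau\av{|X|^2}+2(n\tau)^2$, and $n\tau\le QzN$.

Now let $n\to\infty$ and then remove the Galerkin cutoff. Both terms on the left are lower semicontinuous under convergence in law.
\end{proof}

\subsection{The transformation of the output signal}

For $a=1,2$, let $m_a(t)$ be the periodic solution in the unit disc of
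\begin{equation}\label{ric}
m_a'=\bar q-am_a-qm_a^2 .
\end{equation}
It exists, is unique and depends smoothly on $q\in L^2$, because the period map is a M\"obius map that sends the closed disc into the open disc. These are the Weyl functions of the Zakharov--Shabat operator \cite{ZS} at the spectral parameters $ia/2$. Define Hermitian $2\times2$ matrices $y$ and $j$ by
\[
y_{ab}=\frac1{1-m_a\bar m_b},\qquad j_{ab}=iy_{ab}\,(qm_a-\bar q\bar m_b+a-b).
\]
Put $\nu_a=y_{aa}\ge1$ and $\nu=\nu_1+\nu_2$. Then $|y_{ab}|\le2\min(\nu_a,\nu_b)$, and \eqref{ric} gives
\begin{equation}\label{yprime}
y_{ab}'=y_{ab}(qm_a+\bar q\bar m_b)-(a+b)\,y_{ab}(y_{ab}-1).
\end{equation}
In particular $(\ln\nu_a)'=2\Re(qm_a)-2a(\nu_a-1)$. Integrating this identity gives, for $s\le t$,
\begin{equation}\label{contr}
\Big|\exp\Big(-\int_s^t(a+2qm_a)\Big)\Big|\le\frac{\nu_a(s)}{\nu_a(t)}\exp\Big(-\int_s^t\nu_a\Big).
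\end{equation}
Multiplying it by $(\nu_a-R)_+^{p-1}$, averaging, and using H\"older's inequality gives
\begin{equation}\label{Lp}
\av{(\nu_a-R)_+^p}\le\av{(|q|+1-R)_+^p},\qquad R\ge1,\ p=2,4 .
\end{equation}
Thus $\sup\nu_a\le1+\sup|q|$ and $\av{\nu^2}\lesssim1+\av{|q|^2}$.

For smooth noiseless solutions we show in Appendix A that
\begin{equation}\label{cons}
\partial_zy=\partial_tj .
\end{equation}
The important point is that the current $j$ is affine in $q$ and contains neither $|q|^2$ nor $q'$. The phase rotation $(q,m)\mapsto(e^{i\theta}q,e^{-i\theta}m)$ preserves \eqref{ric}, $y$ and $j$.

Let $q^0$ be the noiseless solution with input $X$. A superscript $0$ marks quantities evaluated on $q^0$. We assume that on $[0,L]\times\mathbb R$
\begin{equation}\label{hyp}
|\partial_t^kq^0|\le\Lambda\quad(0\le k\le8),\qquad|m_1^0-m_2^0|\ge1/\Lambda .
\end{equation}
Define the carrier factor $\chi$ and the deviation $v$ by
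\[
\chi=\frac{\bar m_1m_1^0+\bar m_2m_2^0}{|m_1^0|^2+|m_2^0|^2},\qquad v=q-\chi q^0 .
\]

\begin{theorem}\label{stab}
Assume \eqref{hyp}. There are $C$ and $N_0$, depending only on $\Lambda,L,W$, with the following property. For $0<Q\le1$, $N\ge N_0$ and $T\ge T_0(\Lambda,L,W,Q,N)$, at $z=L$ and for all $0\le s\le2$,
\[
\E\big\langle|\Pi v|^2+(1-|\chi|)^2+|\chi(\cdot+s)-\chi|^2\big\rangle\le CQ .
\]
\end{theorem}

The nonlinearity need not be small in this theorem. Its proof occupies the rest of this section.

For Hermitian matrices write $x\cdot y=\operatorname{tr}(xy)$, $|x|^2=x\cdot x$ and $\Phi(x)=\sqrt{1+|x|^2}-1$. Thus $\Phi(x)$ is comparable to $\min(|x|,|x|^2)$. Let $\lambda(z,t)$ be a bounded, periodic, $C^1$ Hermitian matrix function, and let $K$ be a smooth probability density supported in $[0,1]$. Set
\begin{align*}
\ell_\lambda(z)&=\E\av{\lambda\cdot(y-y^0)},&
\mathcal F_\lambda&=\partial_z\lambda\cdot(y-y^0)-\lambda'\cdot(j-j^0),\\
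F(z)&=\E\av{\Phi(K*(y-y^0))},&
\mathcal F_K&=\nabla\Phi(K*(y-y^0))\cdot K'*(j-j^0).
\end{align*}

\begin{lemma}\label{ito}
With a constant depending only on $\sup|\lambda|$ and $K$,
\[
\Big|\ell_\lambda(z)-\int_0^z\E\av{\mathcal F_\lambda}\Big|+\Big|F(z)-\int_0^z\E\av{\mathcal F_K}\Big|\lesssim Q\int_0^z\E\av{\nu^2}.
\]
\end{lemma}

The proof is in Appendix A.

\subsection{Expansion around the noiseless solution}

Put $\Delta=|y-y^0|$ and $\delta=\min(1,\Delta)$. Then $\Delta\lesssim\nu\lesssim1+\Delta$. By \eqref{hyp}, $m^0$ stays in a compact subset of the bidisc that avoids the diagonal. The matrix $mm^\dagger=(m_a\bar m_b)$ determines $m$ up to a phase. At $m^0$, its differential and that of $y$ both have kernel $\mathbb R\,im^0$. Hence $\delta$ is comparable to the distance from $m$ to the circle $\{e^{i\theta}m^0\}$.

We say that a function $V(z,t,m)$ has \emph{order $k$} if it is a polynomial of degree at most $k$ in the entries of $y$, with coefficients that are periodic in $t$ and smooth in $m$ on the closed bidisc. All such functions below are built from $q^0$. By \eqref{hyp}, their coefficients and the derivatives that we use are uniformly bounded. We call $V$ \emph{invariant} if it is unchanged under $m\mapsto e^{-i\theta}m$, and \emph{equivariant} if it is multiplied by $e^{i\theta}$. We call it \emph{null} if it is of one of these two types and vanishes at $m=m^0(z,t)$.

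A null function of order $k$ is $O(\delta\nu^k)$. Let $V'$ be the total derivative along \eqref{ric}, with $q=v+\chi q^0$. By \eqref{yprime},
\[
V'=V^+v+V^-\bar v+V^\circ .
\]
If $V$ has order $0$, so do $V^\pm$ and $V^\circ$. If $V$ has order $1$, then $V^\pm$ have order $1$ and $V^\circ$ has order $2$. If $V$ is null, or if $V=\chi$, then $V^\circ$ is null. Hence $|\chi'|\lesssim|v|+\delta$, and for null $V$
\begin{equation}\label{null}
\begin{aligned}
\text{order }0:&\quad|V|\lesssim\delta,&|V'|&\lesssim|v|+\delta;\\
\text{order }1:&\quad|V|\lesssim\Delta,&|V'|&\lesssim(1+\Delta)(|v|+\Delta).
\end{aligned}
\end{equation}

A \emph{density} of order $k$ is an expression $\mathcal E=A+\Re(\bar Vv)$, where $A$ is real and invariant, $V$ is equivariant, and both have order $k$.

We also allow smooth \emph{twisted} fields, with $q(t+T)=e^{i\theta}q(t)$. For these, \eqref{ric} has a unique solution in the disc with the opposite twist, and every density is periodic. The \emph{first variation} of $\av{\mathcal E}$ is its derivative at $s=0$ along the families $e^{isct}(q^0+sp)$, where $c$ is real and $p$ is smooth and periodic.

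\begin{lemma}\label{alg}
(i) Every density of order $0$ can be written as
\[
\mathcal E=\mathcal E^0+\lambda\cdot(y-y^0)+U'+\Re(\bar Vv)+O(\delta\Delta).
\]
Here $\lambda(z,t)$ is Hermitian with bounded derivatives, $U$ is invariant of order $0$, and $V$ is equivariant, null and of order $0$.

(ii) If a density of order $1$ has zero first variation, the same formula holds with $\lambda=0$ and with $V$ of order $1$.
\end{lemma}

The proof is in Appendix B. We apply the lemma to the two conserved quantities. Put $\xi_*=\chi\xi^0$ and
\[
\mathcal P=2\Re\big(\bar q\,(\xi_*-\xi_*'/N)\big)-|\xi_*|^2+N^{-2}|q|^4 .
\]
This is a polynomial in $v$ and $\bar v$. Let $\mathcal E_0$ and $\mathcal E_1$ be the parts of degree at most one in $v,\bar v$ of $|q|^2$ and of $\mathcal P$, respectively. They are densities of order $0$, and
\begin{equation}\label{E01}
|q|^2=\mathcal E_0+|v|^2,\qquad\mathcal P\ge\mathcal E_1+\tfrac12N^{-2}|v|^4-CN^{-1}|v|^2 .
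\end{equation}
For smooth twisted fields, integration by parts gives $\av{e(q)}=\av{\mathcal P}+\av{|\xi-\xi_*|^2}$. Therefore $\av{\mathcal E_0}$ and $\av{\mathcal E_1}$ have the same values and first variations at $q^0$ as $\av{|q|^2}$ and $\av{e(q)}$.

Let $\lambda_0,\lambda_1$ be the matrices given by Lemma \ref{alg}(i), and put $\ell_i=\ell_{\lambda_i}$. Then $\av{\lambda_i\cdot(y-y^0)}$ has the first variation of a conserved quantity at every $z$. Twisted data generate smooth noiseless solutions, namely Galilean boosts of periodic ones, and these conserve $\av{|q|^2}$ and $\av{e(q)}$. Differentiating in $z$ along such solutions and using \eqref{cons}, we find that
\begin{equation}\label{zero}
\av{\mathcal F_{\lambda_0}}\ \text{ and }\ \av{\mathcal F_{\lambda_1}}\ \text{ have zero first variation.}
\end{equation}

The last lemma turns the entropy bound into a decomposition of the field. From now on, $o(1)$ refers to $T\to\infty$ at fixed $Q$ and $N$. It is uniform in $z\in(0,L]$ and in the inputs satisfying \eqref{hyp}.

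\begin{lemma}\label{inn}
Fix $z\in(0,L]$. The event $\Omega=\{\sup_t|q|\le T\}$ has probability $1-o(1)$. Write $[f]=\E(\av f\mid\Omega)$. Conditionally on $\Omega$, there are a filtration indexed by $t\in[0,T]$, a standard complex Brownian motion $B(t)$ and an adapted process $u(t)$ such that
\[
\xi=u+\sigma B',\qquad[|u|^2]+N^{-2}[|q|^4]\le\av{e(X)}+CQ+o(1).
\]
For each $V$ of order at most $1$ there is an adapted process $\tilde V$ with $|V-\tilde V|+|V'-\tilde V'|\lesssim T^{-10}$ on $[0,T]$.
\end{lemma}

The proof is in Appendix C. Let $\varphi$ be deterministic and of bounded variation. Integration by parts shows that replacing $V$ by $\tilde V$ in $\int\varphi\bar V\,dB$ costs $O(T^{-9}\|\varphi\|_{BV}\sup|B|)$. Up to $o(1)$, such integrals therefore have mean zero and obey the It\^o isometry.

Lemma \ref{ent} gives $\E\av{|q|^4}\lesssim N^2$. So conditioning on $\Omega$ changes by $o(1)$ the mean of any functional bounded by $C(1+\av{|q|^2})$. By \eqref{Lp}, this covers all the quantities in Theorem \ref{stab} and Lemma \ref{ito}. We take $T$ so large that every $o(1)$ below is less than $Q/N$.

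\subsection{Proof of Theorem \ref{stab}}

Fix $z\in(0,L]$ and define
\begin{gather*}
H=[|u-\xi_*|^2],\qquad G=Q+H+N^{-1}[|v|^2]+N^{-2}[|v|^4],\\
S_1=[\delta\Delta],\qquad S_2=[\Delta^2].
\end{gather*}
The deviation satisfies
\begin{equation}\label{veq}
v+\frac{v'}N=u_1+\sigma B',\qquad u_1=u-\xi_*-\frac{q^0\chi'}N,
\end{equation}
and $[|u_1|^2]\le2H+CN^{-2}([|v|^2]+S_1)\lesssim G+S_1$. For any $V$ of order at most $1$ it follows that
\begin{equation}\label{key}
\bar Vv=\bar Vu_1+\sigma\bar VB'+N^{-1}\bar V'v-N^{-1}(\bar Vv)' .
\end{equation}
Taking means, we obtain
\begin{equation}\label{mean}
|[\bar Vv]|\le[|V||u_1|]+N^{-1}[|V'||v|]+Q .
\end{equation}

For functions of order $1$ we will meet the expression
\[
\Theta=N^{-1}|v|(1+\Delta)(|v|+\Delta).
\]
By \eqref{Lp} with $R=1+\sup|\chi q^0|$, we have $[\Delta^4]\lesssim S_2+[|v|^4]$. For any $\varepsilon>0$,
\[
N^{-1}\big(|v|^2\Delta+|v|\Delta^2\big)\le\varepsilon\Delta^2+C_\varepsilon N^{-2}\big(|v|^4+\Delta^4\big).
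\]
Consequently, for $N$ large depending on $\varepsilon$,
\begin{equation}\label{theta}
[\Theta]\le2\varepsilon S_2+C_\varepsilon G .
\end{equation}

\medskip\noindent\emph{Step 1: mass and entropy.}
Lemma \ref{alg}(i), \eqref{null} and \eqref{mean} give, for $i=0,1$,
\[
\big|[\mathcal E_i]-\av{\mathcal E_i^0}\big|\le|\ell_i|+\tfrac14H+C\big(Q+S_1+N^{-1}[|v|^2]\big).
\]
Here $\av{\mathcal E_0^0}=\av{|X|^2}$ and $\av{\mathcal E_1^0}=\av{e(X)}$. By \eqref{mass} and \eqref{E01}, for large $N$,
\[
N^{-1}[|v|^2]\lesssim Q+N^{-1}\big(|\ell_0|+H+S_1\big).
\]
Next, expand $|u|^2=|u-\xi_*|^2+2\Re(\bar\xi_*u)-|\xi_*|^2$. In the mean of the middle term we may replace $u$ by $\xi$ and integrate by parts. Lemma \ref{inn} then reads $H+[\mathcal P]\le\av{e(X)}+CQ$. With \eqref{E01} we get
\[
\tfrac34H+\tfrac12N^{-2}[|v|^4]\le|\ell_1|+C\big(Q+S_1+N^{-1}[|v|^2]\big).
\]
Combining the last two displays, for large $N$,
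\begin{equation}\label{s1}
G\lesssim Q+|\ell_0|+|\ell_1|+S_1 .
\end{equation}

\medskip\noindent\emph{Step 2: large values of $y$.}
Take a smooth function $0\le g\le1$ that vanishes on $[1,R_0]$ and equals $1$ on $[R_0+1,\infty)$. For a large constant $R_0$, the function $V=\bar m_a\nu_ag(\nu_a)$ is null and of order $1$.

Since $\av{g(\nu_a)\nu_a'}=0$, equation \eqref{yprime} gives
\[
\av{\Re(\bar Vq)}=a\av{g(\nu_a)\nu_a(\nu_a-1)} .
\]
The difference $q-v$ is bounded, so $\av{\Re(\bar Vv)}\ge\frac12\av{g(\nu_a)\nu_a^2}$ if $R_0$ is large. Also $|V|^2\le g(\nu_a)\nu_a^2$. Thus \eqref{mean} yields
\[
[g(\nu_a)\nu_a^2]\lesssim G+S_1+[\Theta].
\]
Finally $\Delta^2\lesssim\delta\Delta+\sum_ag(\nu_a)\nu_a^2$. By \eqref{theta} with a small $\varepsilon$,
\begin{equation}\label{s2}
S_2\lesssim G+S_1 .
\end{equation}

\medskip\noindent\emph{Step 3: increments.}
If $V$ has order $0$, then $|V|\lesssim1$ and $|V'|\lesssim1+|v|$. In \eqref{key} we then have
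\[
[|\bar Vu_1+N^{-1}\bar V'v|^2]\lesssim G+S_1,\qquad[|N^{-1}\bar Vv|^2]\lesssim G/N .
\]
Let $U$ be $\chi$ or a null function of order $0$, so that $U'=U^+v+U^-\bar v+O(\delta)$. Integrate over $[t,t+s]$, applying \eqref{key} and its conjugate to the first two terms. The It\^o isometry gives
\begin{equation}\label{inc}
[|U(\cdot+s)-U|^2]\lesssim(s+N^{-1})(G+S_1),\qquad0\le s\le2 .
\end{equation}

\medskip\noindent\emph{Step 4: control of $S_1$ by $F$.}
Let $\tilde y$ be $y$ multiplied by a smooth cutoff in $\nu$ that equals $1$ for $\nu\le R$ and $0$ for $\nu\ge2R$. For large $R$, the function $U=\tilde y-y^0$ is null and of order $0$, and $[|y-\tilde y|]\lesssim S_2/R$. Choose $K$ supported in $[0,h]$ and write
\[
y-y^0=K*(y-y^0)+(U-K*U)+(y-\tilde y)-K*(y-\tilde y).
\]
Since $\delta\Delta$ is comparable to $\Phi(y-y^0)$, the estimate \eqref{inc} gives
\[
S_1\le C\big(F+Q+S_2/R\big)+C_R\,(h+N^{-1})(G+S_1),
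\]
where $C$ does not depend on $R$ or $h$. We fix $R$ large, then $h$ small, then $N_0$ large. Together with \eqref{s1} and \eqref{s2}, this proves
\begin{equation}\label{static}
G+S_1+S_2\lesssim Q+|\ell_0|+|\ell_1|+F .
\end{equation}

\medskip\noindent\emph{Step 5: evolution in $z$.}
By \eqref{zero}, Lemma \ref{alg}(ii) applies to $\mathcal F_{\lambda_i}$, which vanishes on $q^0$. Then \eqref{null}, \eqref{mean} and \eqref{theta} give
\[
|[\mathcal F_{\lambda_i}]|\lesssim G+S_2 .
\]

For $\mathcal F_K$ we use $|\nabla\Phi(x)\cdot f|\lesssim\Phi(x)+\Phi(f)$, with $x=K*(y-y^0)$ and $f=K'*(j-j^0)$. Clearly $[\Phi(x)]\lesssim S_2$. Each entry of $j-j^0$ is $O(\Delta)$ plus terms $\bar Vv$ and $V\bar v$ with $V$ of order $1$. For such $V$,
\[
|Vu_1|+N^{-1}|V'||v|+N^{-1}|V||v|\lesssim\big(|u_1|+N^{-1}|v|\big)+\big(|u_1|^2+\Delta^2+\Theta\big).
\]
The first bracket has mean square $O(G+S_2)$, and the second has mean $O(G+S_2)$. The It\^o isometry gives $[|K'*(\sigma\bar VB')|^2]\lesssim Q(1+S_2)$. Convolve \eqref{key} with $K'$, moving the derivative in its last term onto the kernel. We obtain $[\Phi(f)]\lesssim G+S_2$, and hence
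\[
|[\mathcal F_K]|\lesssim G+S_2 .
\]

Let $\mathcal Y=|\ell_0|+|\ell_1|+F$. Lemma \ref{ito} and \eqref{static} now give $\mathcal Y(z)\lesssim\int_0^z(Q+\mathcal Y)$. By Gronwall's inequality $\mathcal Y\lesssim Q$, and so $G+S_1+S_2\lesssim Q$ at $z=L$.

Applying $\Pi$ to \eqref{veq} gives $[|\Pi v|^2]\lesssim[|u_1|^2]+\sigma^2M/T\lesssim Q$. The other two terms in the theorem are bounded by means of $\big|1-|\chi|\big|\lesssim\delta$ and of \eqref{inc}. \qed

\section{Mutual information}

We now prove Theorem \ref{main}(a). Norms are those of $L^2(0,T)$. The quantity $M\ln(1/Q)$ differs from $M\ln R_{sn}$ by $O(T)$.

\subsection{The input distribution}

Write $M=2n+1$, and let
\[
f(t)=\frac1M\sum_{|k|\le n}\Big(1-\frac{|k|}{n+1}\Big)e^{2\pi ikt/T},\qquad
X(t)=\alpha+\sum_{k=1}^Mx_kf(t-kT/M).
\]
Here $\alpha>0$ is a pilot, and the $x_k$ are independent and uniform in the disc $|x|\le\epsilon$. This triangular filter is Shannon's device for a peak constraint \cite{Sh}. The kernel $f$ is nonnegative and its $M$ shifts add up to $1$, so $|X-\alpha|\le\epsilon$. The differential entropy of the Fourier coordinates of $X$ is
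\begin{equation}\label{hX}
h(X)=M\ln\frac{\pi\epsilon^2T}M+2\sum_{|k|\le n}\ln\Big(1-\frac{|k|}{n+1}\Big)\ge-CT .
\end{equation}
Fix $\alpha$ with $4\alpha^2\le P$ and $e^{24\alpha^2L}\le5/4$. We check \eqref{hyp} for a small fixed $\epsilon\le\alpha$.

Take a smooth, compactly supported, even partition of unity $\sum_k\phi(\omega-k)=1$, and consider the norm
\[
\sum_{k\in\mathbb Z}(1+|k|)^8\,\|\phi(-i\partial_t-k)g\|_\infty .
\]
Products are bounded in this norm, and so is $e^{iz\partial_t^2}$ for $0\le z\le L$ \cite{BO}. The constants do not depend on $T$. The norm of $X-\alpha$ is $O(\epsilon)$.

Write $q^0=e^{-2i\alpha^2z}(\alpha+g)$. Then $g$ solves a Schr\"odinger equation whose nonlinearity is a polynomial vanishing at $g=0$. Duhamel's formula and Gronwall's inequality keep the norm of $g$ of size $O(\epsilon)$ on $[0,L]$. This gives the first condition in \eqref{hyp}, and also $|q^0|\le2\alpha$.

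For a constant field of modulus $\alpha$,
\[
|m_a|=\frac{2\alpha}{a+\sqrt{a^2+4\alpha^2}},
\]
and these two values differ. By \eqref{contr} and \eqref{Lp}, $m$ is a Lipschitz function of $q$ in the supremum norm on bounded sets, uniformly in $T$. The second condition in \eqref{hyp} follows for small $\epsilon$.

Write $\mathcal S(X)=q^0(L,\cdot)$. The function $2|q|^2q$ has Lipschitz constant $24\alpha^2$ on $|q|\le2\alpha$. Hence any two inputs in the support of our distribution satisfy
\begin{equation}\label{lip}
\|\mathcal S(X)-\mathcal S(\tilde X)-e^{iL\partial_t^2}(X-\tilde X)\|\le\tfrac14\|X-\tilde X\| .
\end{equation}

\subsection{The lower bound}

We give the receiver side information of entropy $O(T)$, and show that it can then estimate $X$ with squared error $O(QT)$.

Take $\lfloor T\rfloor$ equally spaced points $t_k$ on the circle. By Theorem \ref{stab} and averaging over their common offset, we can choose them so that
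\[
\E\sum_k\Big((1-|\chi(t_k)|)^2+|\chi(t_{k+1})-\chi(t_k)|^2+\int_{t_k}^{t_{k+1}}|\chi-\chi(t_k)|^2dt\Big)\lesssim QT .
\]
Let $J=\lceil Q^{-1/2}\rceil$, and let $\chi_k$ be a $J$-th root of unity nearest to $\chi(t_k)$. Write $\chi_{k+1}/\chi_k=e^{2\pi in_k/J}$ with integers $|n_k|\le J/2$. Then $\E\sum n_k^2\lesssim T$. The sequence $(\chi_k)$ therefore has entropy at most $\ln J+CT$, which is $O(T)$ for large $T$.

Interpolate the phases linearly to obtain a periodic function $\hat\chi$ of modulus one. It satisfies $\E\|\chi-\hat\chi\|^2+\E\|\hat\chi'\|^2\lesssim QT$. By Theorem \ref{stab},
\begin{equation}\label{res}
\E\|Y-\Pi(\hat\chi\,\mathcal S(X))\|^2\lesssim QT .
\end{equation}

Multiplication by $\hat\chi$ can move a few modes out of the band. Let $s_1,\dots,s_M\le1$ be the singular values of $\Pi\hat\chi e^{iL\partial_t^2}$ on the range of $\Pi$. Write $\hat\chi=\sum c_ke^{2\pi ikt/T}$, so that $\sum|c_k|^2=1$. Then
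\[
\sum_k(1-s_k^2)=\|(1-\Pi)\hat\chi\Pi\|_{HS}^2\le\sum_k|k||c_k|^2\le\frac T{2\pi}\av{|\hat\chi'|^2}^{1/2}.
\]
So the number $r$ of singular values below $1/2$ satisfies $\E r\lesssim T\sqrt Q$. Let $\Pi_1$ project on the corresponding right singular vectors.

Since $\|X\|\lesssim\sqrt T$, we can describe $\Pi_1X$ to accuracy $\sqrt{QT}$ by one of at most $(C/Q)^r$ points. Given $\hat\chi$, this description has entropy $O(T\sqrt Q\ln(C/Q))=O(T)$. Let $\Sigma$ consist of $\hat\chi$ and this description. By \eqref{lip},
\[
\tfrac14\|X-\tilde X\|\le\|\Pi(\hat\chi(\mathcal S(X)-\mathcal S(\tilde X)))\|+\tfrac12\|\Pi_1(X-\tilde X)\| .
\]
Given $(Y,\Sigma)$, choose $\hat X$ in the support of the input distribution so as to minimize the sum of two residuals: the one in \eqref{res} and the one in the description of $\Pi_1X$. Then $\E\|X-\hat X\|^2\lesssim QT$. The Gaussian bound on differential entropy and \eqref{hX} give
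\[
I(X;Y)\ge h(X)-h(X\mid Y,\Sigma)-\operatorname{Ent}(\Sigma)\ge M\ln\frac1Q-CT,
\]
where $\operatorname{Ent}$ denotes discrete entropy. This proves the lower bound.

\subsection{The upper bound}

Every admissible input has $\av{e(X)}\lesssim1$. Take $z=L$. Under $\mu_L$ the $M$ coordinates of $\Pi q$ are independent with variances at most $\sigma^2$, so $\exp(\|\Pi q\|^2/2\sigma^2)$ has mean at most $2^M$. The entropy inequality and Lemma \ref{ent} give
\[
\E\|\Pi q\|^2\le2\sigma^2\big(D(P_L\|\mu_L)+M\ln2\big)\lesssim T .
\]
Since $Z$ is independent of $(X,q)$,
\begin{equation}\label{awgn}
I(X;Y)\le I(\Pi q;Y)\le M\ln\Big(1+\frac{\E\|\Pi q\|^2}{\kappa QLM}\Big)\le M\ln\frac1Q+CT .
\end{equation}
This completes the proof of Theorem \ref{main}(a). \qed

\section{Mutual information at zero dispersion}

We return to the original variables and put $\beta=0$. For each $t$, equation \eqref{nlse} is an ordinary stochastic equation, driven by a complex Brownian motion of variance $Q\Gamma(0)z$. For a fixed input, Mecozzi's formula \cite{Me} gives
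\[
\E\psi(L,t)=\frac{X(t)}{\cosh^2kL}\exp\Big(-\frac{k\tanh kL}{Q\Gamma(0)}|X(t)|^2\Big),\qquad k^2=-i\gamma Q\Gamma(0).
\]
The partial fraction expansion of $\tanh$ shows that $\Re(k\tanh kL)\ge0$. Since $\Gamma(0)\ge W'/4$, the mean tends to zero as $W'\to\infty$, uniformly in $t$, $T$ and $X$. Also $\E|\psi(L,t)|^2\le P+QL\Gamma(0)$.

The Brownian motions at times $t$ and $s$ are jointly Gaussian, with correlation coefficient $\Gamma(t-s)/\Gamma(0)$. By Gebelein's inequality \cite{Ja}, square-integrable functionals of them have correlation at most this number in modulus. Hence
\[
|\operatorname{Cov}(\psi(L,t),\psi(L,s))|\le\Gamma(t-s)\big(QL+P/\Gamma(0)\big).
\]
As $\int_0^T\Gamma\,dt=1$, each orthonormal Fourier coordinate of $\psi(L,\cdot)$ has variance at most $QL+P/\Gamma(0)$. Thus $\E\|\Pi\psi\|^2/M$ is at most $QL$ plus a term that vanishes as $W'\to\infty$, uniformly in $X$ and in large $T$. The second inequality in \eqref{awgn}, applied to $\psi$, proves Theorem \ref{main}(b). \qed

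\section{Conclusion}

For normal dispersion and Lorentzian noise, we have found the long-frame capacity of the band-limited NLSE channel up to a bounded term, in the limit of weak noise at fixed peak power. The result is uniform in the noise bandwidth. For inputs satisfying \eqref{hyp}, the noise causes a slow drift of the carrier phase and an in-band error of the same order as in a linear fiber. Describing the drift costs a bounded number of nats per unit time. Without dispersion, wideband noise removes the whole logarithmic term.

The constants depend on $\beta$ and $P$, so the theorem says nothing about $P\to\infty$ at fixed noise. We have not computed the bounded term. The Lorentzian shape enters through Lemma \ref{ent}, where the noise covariance matches the conserved quantity $\av{e(q)}$. The sign of $\beta$ enters there and in the confinement of $m_a$ to the disc. Rectangular noise spectra and anomalous dispersion are not covered.

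\section*{Appendix A}

\emph{Proof of \eqref{cons}.} For a smooth noiseless solution, periodic or twisted,
\[
\partial_zm_a=i\big(a\bar q-\bar q'+(2|q|^2-a^2)m_a-(aq+q')m_a^2\big).
\]
Indeed, by \eqref{q} and \eqref{ric} the difference of the two sides is a bounded solution of $x'=-(a+2qm_a)x$. It vanishes by \eqref{contr}.

Put $p=m_a\bar m_b$, $\rho=qm_a$ and $\tau=\bar q\bar m_b$. We obtain
\[
-i\partial_zy_{ab}=y_{ab}(q'm_a-\bar q'\bar m_b)+y_{ab}^2\big(\tau(a+bp)-\rho(b+ap)-(a^2-b^2)p\big).
\]
On the other hand, \eqref{ric} and \eqref{yprime} give
\[
\big(y_{ab}(\rho-\tau)\big)'=y_{ab}(q'm_a-\bar q'\bar m_b)+y_{ab}^2\big(\tau(b+ap)-\rho(a+bp)\big).
\]
The difference of these two expressions is $(a-b)y_{ab}'$, which proves \eqref{cons}.

\medskip\noindent\emph{Proof of Lemma \ref{ito}.} First mollify the noise with a probability kernel. Its correlation kernel, still denoted $\Gamma$, remains nonnegative with integral one. The solution is now smooth in $t$, and \eqref{cons} gives the stated drifts. It remains to bound the It\^o corrections.

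Fix $q$, and let $p$ be a circular Gaussian field with covariance $Q\Gamma$. Below, $\E$ averages over $p$ only. Let $m^{(k)}$ and $y^{(k)}$ be the terms of degree $k$ in the expansions of $m$ and $y$ at $q+p$. Since $\Phi$ has bounded first and second derivatives, it suffices to prove
\begin{equation}\label{need}
\av{|\E y^{(2)}|}+\E\av{|K*y^{(1)}|^2}\lesssim Q\av{\nu^2}.
\end{equation}

Fix $a$ and drop it from $m_a$ and $\nu_a$. Put
\[
g=\bar m\nu,\qquad k=\bar p-pm^2,\qquad n=m^{(2)}+g\,(m^{(1)})^2,\qquad\mathcal D=\partial_t+a+2qm .
\]
Using $g'=q+2qmg-a(2\nu-1)g$, one finds
\[
\mathcal Dm^{(1)}=k,\qquad\mathcal Dn=-2a\nu g\,(m^{(1)})^2+2m^{(1)}(gk-pm).
\]
The right sides do not contain $q$.

By \eqref{contr}, the kernel of $\mathcal D^{-1}$ on periodic functions, written on $t-T\le s\le t$, is at most $Cw(t,s)\nu(s)/\nu(t)$ in modulus. Here
\[
w(t,s)=\exp\Big(-\int_s^t\nu\Big)\le1,\qquad\int_s^\infty\nu(t)\,w(t,s)\,dt=1 .
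\]
The covariance operator of $p$ has norm at most $Q$. Hence
\[
\nu(t)^2\,\E|m^{(1)}(t)|^2\lesssim Q\int_{t-T}^tw(t,s)\nu(s)^2ds,
\]
and so $\av{\nu^3\E|m^{(1)}|^2}\lesssim Q\av{\nu^2}$. The kernel bound also gives
\[
|\E(m^{(1)}p)|+|\E(m^{(1)}\bar p)|\lesssim Q\,(\Gamma*\nu)/\nu .
\]
Applying the kernel bound to the equation for $n$, we get
\[
\av{\nu^2|\E n|}\lesssim\av{\nu^3\E|m^{(1)}|^2}+Q\av{\nu\,\Gamma*\nu}\lesssim Q\av{\nu^2}.
\]
Therefore $\av{\nu^2|\E m^{(2)}|}\lesssim Q\av{\nu^2}$ as well.

Restore the index $a$. The derivatives of $y_{ab}$ of order $l=1,2$ with respect to $m$ are $O(\min(\nu_a,\nu_b)^{l+1})$. So
\[
|\E y^{(2)}|\lesssim\sum_a\big(\nu_a^2|\E m_a^{(2)}|+\nu_a^3\,\E|m_a^{(1)}|^2\big),
\]
which bounds the first term of \eqref{need}.

The kernel of the map $p\mapsto y^{(1)}$ is bounded by $C\sum_a\nu_a(t)w_a(t,s)\nu_a(s)$. Its $L^1$ norm in $t$ is $O(\nu(s))$. After convolution with $K$, its $L^2$ norm in $t$ is $O(\|K\|_2\,\nu(s))$. This bounds the second term of \eqref{need}.

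All the functionals in Lemma \ref{ito} are continuous on $L^2$ and bounded by $C(1+\av{|q|^2})$. We may therefore remove the mollification. \qed

\section*{Appendix B}

We prove Lemma \ref{alg}. In both parts we take
\[
U=b(z,t)\cdot\big(mm^\dagger-m^0m^{0\dagger}\big)
\]
with $b$ Hermitian. The differential of $U$ at $m^0$ can be any real covector that annihilates $im^0$. The same is true of $\lambda\cdot y$. We choose $b$ and $\lambda$ of least norm. They then depend smoothly on the data, with uniform bounds, since $m^0$ ranges over a compact set on which all ranks are constant.

\medskip\noindent(i) The part of $m'$ that is linear in $v$ is $(\bar v-vm_a^2)_{a=1,2}$. At $m^0$, this vector is a real multiple of $im^0$ only if $v=0$. Otherwise $m_1^0\ne m_2^0$ would be the two roots of
\[
vx^2+i\theta x-\bar v=0
\]
for some real $\theta$. The product of these roots has modulus one, while both points lie in the open disc.

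We can therefore choose $b$ so that $U'$ and $\mathcal E$ have the same coefficient of $v$ at $m^0$. Since $U$ vanishes along the noiseless solution,
\[
\mathcal E-\mathcal E^0-U'=A+\Re(\bar Vv)
\]
with $A$ and $V$ null. As $A$ is invariant, we can choose $\lambda$ so that $A-\lambda\cdot(y-y^0)$ has zero differential at $m^0$. By invariance, this difference is $O(\delta^2)$ near the circle $\{e^{i\theta}m^0\}$. Elsewhere it is $O(\nu)$. Thus it is $O(\delta\Delta)$.

\medskip\noindent(ii) Regard $\mathcal E$ as a function of $(t,m,q)$. Write its differential at $(m^0,q^0)$ as $\Re\sum_ac_a\dot m_a+\Re(\bar g\dot q)$, where a dot denotes a variation. Let $\pi_a$ be the periodic solution of
\[
\pi_a'=(a+2q^0m_a^0)\,\pi_a+c_a .
\]
By \eqref{contr} it is bounded uniformly in $T$, and by the equation so is $\pi_a'$. Evaluate total derivatives by the linearization of \eqref{ric}. Then the differential of $\mathcal E$ equals
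\[
\Big(\Re\sum_a\pi_a\dot m_a\Big)'+\Re(\bar g_1\dot q)
\]
for some periodic function $g_1$. The first variation vanishes for every periodic $\dot q$, so $g_1=0$.

Now take $\dot q=itq^0$. Then $\dot m(t+T)-\dot m(t)=-iTm^0(t)$. The linearized density is periodic and has mean zero. Integrating it over $[t,t+T]$ gives $\Re\sum_a\pi_a(t)\,im_a^0(t)=0$ for every $t$.

We may thus choose $U$ with differential $\Re\sum_a\pi_a\dot m_a$ at $m^0$. Then $\mathcal E-\mathcal E^0-U'$ vanishes at $(m^0,q^0)$ together with its differential in $(m,q)$. Write it as $A+\Re(\bar Vv)$. It follows that $V$ is null and that $A$ vanishes to second order at $m^0$. Both have order $1$, so $A=O(\delta^2\nu)=O(\delta\Delta)$. \qed

\section*{Appendix C}

We prove Lemma \ref{inn}. The field $q$ is continuous almost surely, because $P_z\ll\mu_z$. It determines, and is determined by, the path
\[
\Xi(t)=\int_0^tq\,dt'+\frac{q(t)-q(0)}N,\qquad 0\le t\le T,
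\]
which is the primitive of $\xi$. Under $\mu_z$, the path $\Xi/\sigma$ is a standard complex Brownian motion.

The field $q$ is the convolution of $\xi$ with $Ne^{-Nt}1_{t>0}$. So $\sup|q|$ is at most $CN$ times the largest increment of $\Xi$ over a unit interval, and
\[
\mu_z(\Omega^c)\le CT\exp\big(-cT^2/(\sigma^2N^2)\big).
\]
Lemma \ref{ent} gives $D(P_z\|\mu_z)\lesssim T/\sigma^2$. Hence
\[
P_z(\Omega^c)\le\frac{D(P_z\|\mu_z)+\ln2}{\ln(1/\mu_z(\Omega^c))}=o(1).
\]
Let $P^*=P_z(\cdot\mid\Omega)$. Then $D(P^*\|\mu_z)\le(D(P_z\|\mu_z)+\ln2)/P_z(\Omega)$.

On $\Omega$ we have $\nu\lesssim T$. Round the initial values $(q(0),m(0))$ to a grid of mesh $T^{-p}$, where $p$ is a large absolute constant. The resulting label $\zeta$ has entropy $O(\ln T)$. The mean of $D(P^*(\cdot\mid\zeta)\|\mu_z)$ is therefore $D(P^*\|\mu_z)+O(\ln T)$.

We use F\"ollmer's theorem \cite{Fo} in the following form. If a law has finite relative entropy $D$ with respect to the law of $\sigma$ times a standard complex Brownian motion, then under it $d\Xi=u\,dt+\sigma\,dB$, where $B$ is a standard complex Brownian motion, $u$ is adapted, and $\E\int_0^T|u|^2dt=\sigma^2D$. Apply this conditionally on $\zeta$, and use the filtration generated by $\zeta$ and $\Xi$. Together with Lemma \ref{ent}, this gives the bound on $[|u|^2]+N^{-2}[|q|^4]$.

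Finally, solve $d\tilde q=N(d\Xi-\tilde q\,dt)$, and then \eqref{ric} with $\tilde q$ in place of $q$, starting from the rounded initial values. The solution $(\tilde q,\tilde m)$ is adapted, and $|\tilde q-q|\lesssim T^{-p}$. Interpolate linearly between the true and the rounded initial values. Along this family, \eqref{yprime} keeps $\nu$ of size $O(T)$, so \eqref{contr} gives $|\tilde m-m|\lesssim T^{1-p}$.

On this region, $V$ and $V'$ are Lipschitz in $(m,q)$ with constants bounded by a fixed power of $T$. For large $p$, the process $\tilde V=V(z,t,\tilde m)$ has the required property. \qed

\end{document}
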